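# Why Models Resist Unlearning, and for How Long: A Max-Margin Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent–ascent unlearning sometimes erases its targets quickly and sometimes appears to do nothing. Linear stability near a minimum has been proposed as the explanation, along with the principle that memorized samples are easier to forget. We analyze the nonlinear stochastic algorithm itself, for smooth homogeneous networks of any depth and almost every dataset. Almost surely, if the network fits all its data with positive normalized margin forever, then every limit direction is a KKT point of margin maximization on the retain set alone. If the forget set contains a support vector, a late checkpoint loses margin on it abruptly. The forgetting time, divided by the training time, converges to the blow-up time $\mathcal T$ of an explicit Lotka–Volterra equation. For small relative ascent weight $\lambda$ we prove $\mathcal T=\lambda^{-1/\mathrm{mem}+o(1)}$, where $\mathrm{mem}$ is a leave-out memorization score. For the signal-plus-noise ReLU CNN we compute $\mathcal T$ exactly. It increases strictly with the signal-to-noise ratio, and it is exponential in $n\,\mathrm{SNR}^2$ below a sharp threshold on the ascent weight.

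## 1 Introduction

Machine unlearning aims to remove chosen training samples from a model at less than the cost of retraining. A standard method descends on the retained samples while ascending on the samples to be forgotten (Kurmanji et al., 2023). Chang and Khanna (2026) asked why some models resist this method, and proposed that stronger memorization makes forgetting easier. They support this with divergence thresholds for a quadratic model and upper bounds on a Hessian coherence measure. These results do not determine whether, or when, a classifier forgets. With the logistic loss, an interpolating classifier has no finite minimum to expand around, and its per-sample Hessians change by unbounded factors during unlearning.

**Our approach.** We track the rescaled per-sample losses. Late in training they evolve much faster than the network's features, and they obey a Lotka–Volterra equation in which retain and forget samples carry opposite signs. Every equilibrium that puts weight on a forget sample is a saddle, and mini-batch noise prevents convergence to it. The other equilibria are those of training on the retain set alone. Forgetting corresponds to finite-time blow-up of the equation.

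This description also shows how memorization enters. A forget sample's rescaled loss initially grows like a power of time. The exponent is the fraction of its margin that the retained samples cannot supply. Halving this fraction roughly squares the relative time needed to forget.

**Contributions.** (1) We identify the implicit bias of descent–ascent: permanent resistance almost surely forces retain-only KKT limits, for every initialization, step size and mixing weight. (2) We determine the asymptotic forgetting time of a late checkpoint, including its constant. (3) We prove that inverse memorization is the exponent of this time, with explicit two-sided bounds for a single sample. (4) We solve the high-dimensional limit of the ReLU CNN studied by Chang and Khanna, proving their principle there and locating a phase transition in the mixing weight.

## 2 Related Work

**Linear stability.** Wu et al. (2018) and Dexter et al. (2024) study the linearization of SGD at a minimum. Chang and Khanna (2026) extend it to retain and forget sets. We take our question, sampling model and CNN from their paper. Their random linear operator reappears in Lemma A.4, at an equilibrium at infinity.

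**Theoretical works on unlearning.** Melamed et al. (2025) introduced the retain-set KKT conditions as a criterion for unlearning. They showed that one tuned ascent step approximately meets it for linear and two-layer models on nearly orthogonal data. Mavrothalassitis et al. (2025) and X. Zhao et al. (2026) compare stationary points of regularized descent–ascent with retraining. Tang and Khanna (2025) bound the test error of a signal-plus-noise CNN while the retain signal dominates. Dolgova et al. (2026) construct a quadratic network on which ascent needs nearly as long as retraining. To our knowledge, neither the limits nor the forgetting time of descent–ascent was known for general deep homogeneous networks.

**Implicit bias and other tools.** Margin maximization under ordinary training is due to Soudry et al. (2018), Lyu and Li (2020), Ji and Telgarsky (2020) and, for SGD on homogeneous networks, Schechtman and Schreuder (2025). These results concern positive sample weights. We adapt the smoothed margin of Lyu and Li to signed weights. We also borrow Volterra's Lyapunov function (see Hofbauer and Sigmund, 1998) and the two-trajectory coupling of Jin et al. (2017). Avoidance of unstable points by stochastic recursions goes back to Pemantle (1990).

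## 3 Theory

### 3.1 Background

**Unlearning update rule.** Split the $n$ samples into a retain set $R$ of size $n_r$ and a forget set $F$ of size $n_f$. Put $s_i=1$ on $R$ and $s_i=-1$ on $F$. A network $\Phi$ has margins $m_i(\theta)=y_i\Phi(\theta,x_i)$, with labels $y_i=\pm1$. Descent–ascent on the logistic loss is

$$
\theta_{k+1}=\theta_k+\sum_{i=1}^n s_i\,a_i\,\zeta_{k,i}\,\frac{\nabla m_i(\theta_k)}{1+e^{m_i(\theta_k)}}. \tag{1}
$$

The weights are $a_i=a_R=\eta(1-\alpha)/n_r$ on $R$ and $a_i=a_F=\eta\alpha/n_f$ on $F$, where $\eta>0$ and $\alpha\in(0,1)$. We write $\lambda=a_F/a_R$.

The $\zeta_{k,i}$ are independent, equal to $1/b_i$ with probability $b_i\in(0,1]$ and to $0$ otherwise. Batch size $B$ corresponds to $b_i=B/n_r$ on $R$ and $b_i=B/n_f$ on $F$. Ordinary *training* is (1) with all $s_i=1$ and all $a_i=a_0$.

**Homogeneous networks.** Write $u=\theta/\|\theta\|$ and $\gamma(u)=\min_{i\le n}m_i(u)$. A sample is *active* at $u$ if it attains this minimum.

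**Assumption 3.1.** (a) Each $m_i$ is positively homogeneous of degree $L\ge1$ and has a locally Lipschitz gradient away from the origin. (b) Whenever $\gamma(u)>0$, the gradients of the active margins at $u$ are linearly independent.

We assume this throughout, except in Theorem 3.8. It holds for almost every dataset for linear predictors, deep linear networks, and bias-free networks of any depth with activation $\max(t,0)^\kappa$ for an integer $\kappa\ge2$ (Lemma A.1).

For $I\subseteq[n]$, a unit vector $u$ is a *KKT direction for $I$* if $\min_{i\in I}m_i(u)>0$ and $u$ is a nonnegative combination of the gradients $\nabla m_i(u)$ of the samples in $I$ attaining that minimum. Equivalently, a positive multiple of $u$ is a KKT point of $\min\{\|\theta\|^2: m_i(\theta)\ge1,\ i\in I\}$.

**Definition 3.2 (Resistance and forgetting time).** A run *interpolates* if $\|\theta_k\|\to\infty$ and $\liminf_k\gamma(u_k)>0$. An unlearning run that interpolates *resists*. For an unlearning run whose smallest initial margin is $\bar m>0$, and for $\delta\in(0,1)$, the *forgetting time* is

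$$T_\delta=\min\{j:\ \min_{f\in F}m_f(\theta_j)\le(1-\delta)\bar m\}.$$

### 3.2 Memorization Measures for Unlearning

Let $u^*$ be a KKT direction for $[n]$, and put $G_i=\nabla m_i(u^*)$. There is a unique $q^*\ge0$, supported on the active samples, with

$$w^*:=\frac{u^*}{L\gamma(u^*)}=\sum_i q_i^*G_i .$$

Let $R^*$ and $F^*$ be the *support vectors* ($q_i^*>0$) in $R$ and $F$. Euler's identity gives $\langle G_i,w^*\rangle=1$ for each of them.

**Definition 3.3 (Memorization score).** Let $\bar w=\sum_{r\in R^*}\bar q_rG_r$ minimize $\|w\|$ subject to $\langle G_r,w\rangle\ge1$ for all $r\in R^*$. If $F^*\neq\emptyset$, set

$$\mathrm{mem}=\max_{f\in F^*}\big(1-\langle G_f,\bar w\rangle\big).$$

If $F^*=\{f\}$, also set

$$\chi=\max\Bigg\{\max_{r\in R^*}\frac{|\bar q_r-q_r^*|}{q_r^*},\ \Big(\sum_{r\in R^*}\frac{(\bar q_r-q_r^*)^2}{q_r^*q_f^*}\Big)^{1/2}\Bigg\}.$$

The score is the largest fraction of margin that a forget support vector loses when the tangent model is refitted on the retained support vectors. It is a margin version of the score of Feldman (2020), and is related to the span formula of Vapnik and Chapelle (2000). It is positive: otherwise $\bar w$ would satisfy all the support constraints and equal $w^*$, contradicting linear independence. The number $\chi$ is small when the effect of deleting $f$ is spread over many retained samples.

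### 3.3 Nonlinear Stability Analysis of Unlearning

Our first result describes the runs that never forget.

**Theorem 3.4 (Permanent resistance).**

1. Suppose all $b_i<1$. From every initial point, almost surely on the event that (1) resists, every limit point of $u_k$ is a KKT direction both for $R$ and for $[n]$.
2. Let $u^*$ be a strict local maximizer of $\gamma$ on the sphere, with $\gamma(u^*)>0$ and no forget sample active. The probability of resisting tends to one as $u_0\to u^*$ and $\|\theta_0\|\to\infty$.

*Discussion.* In the quadratic picture, stability means that unlearning has failed. Here a network that resists forever meets, in the limit, the criterion of Melamed et al. (2025) with zero error. For linear predictors the KKT direction is unique, so a resisting run converges to the retrained max-margin classifier. If deleting $F$ changes that classifier, resistance has probability zero.

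We next start from a trained model. Let $\mathcal T\in(0,\infty]$ be the maximal existence time of

$$
\dot z_i=-z_i\sum_l s_l\langle G_i,G_l\rangle z_l,\qquad z_r(0)=q_r^*\ \ (r\in R),\quad z_f(0)=\lambda q_f^*\ \ (f\in F). \tag{2}
$$

**Theorem 3.5 (Forgetting time).** The following holds for almost every interpolating training run. Take any checkpoints $k\to\infty$ along which $u_k\to u^*$, and start unlearning from checkpoint $k$ with fresh batches. Then $u^*$ is a KKT direction for $[n]$, and for every $\delta\in(0,1)$,

$$\frac{a_RT_\delta}{a_0\,k}\longrightarrow\mathcal T\quad\text{in probability.}$$

Moreover, $\mathcal T<\infty$ if and only if $F^*\ne\emptyset$.

*Discussion.* The limit does not depend on $\delta$, so losing 1% and losing 99% of the margin take asymptotically the same time. It does not depend on the batch size either. At fixed step sizes, forgetting a support vector takes time proportional to the training time. If $F^*=\emptyset$, then $u^*$ is already a KKT direction for $R$.

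### 3.4 Memorization and Forgetting

**Theorem 3.6 (Memorization law).**

1. If $F^*\ne\emptyset$, then as $\lambda\to0$,
$$\log\mathcal T=\frac{\log(1/\lambda)}{\mathrm{mem}}+O\big(\sqrt{\log(1/\lambda)}\big).$$
2. If $F^*=\{f\}$ and $\chi\le1/16$, then for every $\lambda>0$,
$$\log(1+1/\lambda)-14\chi\ \le\ \mathrm{mem}\cdot\log(1+\mathcal T)\ \le\ \log(1+1/\lambda).$$

*Discussion.* To leading order in $\log\mathcal T$, the architecture and the data enter only through $\mathrm{mem}$. Part 2 has no hidden constants, and its two sides are close in ratio when $\chi(1+\lambda)$ is small.

Finally, we turn to the model of Kou et al. (2023) used by Chang and Khanna.

**Definition 3.7 (Data setup).** Sample $i$ has two patches, $y_i\mu$ and $\xi_i\sim\mathcal N(0,I_d/d)$. Thus $S:=\mathrm{SNR}^2=\|\mu\|^2>0$. The network has $J$ filters per class,

$$\Phi(W,x_i)=\frac1J\sum_{y=\pm1}\sum_{l=1}^J y\big[\mathrm{ReLU}\langle w_{y,l},y_i\mu\rangle+\mathrm{ReLU}\langle w_{y,l},\xi_i\rangle\big],$$

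initialized independently from $\mathcal N(0,\sigma_0^2I_d)$. The labels and $F\neq\emptyset$ are fixed, and both classes meet $R$.

Let $\phi_i$ be the fraction of filters $l$ with $\langle w_{y_i,l},\xi_i\rangle>0$ at initialization. We condition on all $\phi_i>0$, which fails with probability at most $n2^{-J}$. For a given class, let $N_r$ and $N_f$ be the sums of $1/\phi_i$ over its retain and forget samples, and let $N=N_r+N_f$.

**Theorem 3.8 (Exact forgetting time of the ReLU CNN).** Train for $k$ steps and then unlearn. For all sufficiently small $\delta$, as first $d\to\infty$ and then $k\to\infty$, we have $a_RT_\delta/(a_0k)-\min_y\mathcal T_y\to0$ in probability. The minimum is over the classes that meet $F$, and with $x_0=\lambda/(1+\lambda)$,

$$
\mathcal T_y=\frac{1+SN}{x_0}\int_{x_0}^1\Big(\frac{x}{x_0}\Big)^{SN_r}\Big(\frac{1-x}{1-x_0}\Big)^{SN_f}dx. \tag{3}
$$

This is strictly increasing in $S$. As $S\to\infty$:

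- if $\lambda<N_r/N_f$, then $\log\mathcal T_y=SN\,\mathrm{KL}(N_r/N\,\|\,x_0)+O(\log S)$, where KL is the binary relative entropy;
- if $\lambda>N_r/N_f$, then $\mathcal T_y\to N/(\lambda N_f-N_r)$.

*Discussion.* For wide networks with class-balanced $R$ and $F$, we have $N_r\to n_r$ and $N_f\to n_f$. The transition is then at $\alpha=1/2$. If also $n_r=n_f$ and $\alpha<1/2$, the leading factor of the forgetting time is

$$\big(4\alpha(1-\alpha)\big)^{-n\,\mathrm{SNR}^2/2}.$$

So a high-SNR model does forget, but only after an exponentially long delay.

## 4 Impact Statement

These results distinguish a model with no first-order dependence on the forget set from a model whose collapse is only delayed. A flat forget-loss curve is consistent with both. The results are not privacy guarantees, since the KKT point reached by a nonlinear network may still depend on $F$. Fast loss of margin also does not imply agreement with retraining, which K. Zhao et al. (2024) find harder to achieve for memorized samples. This work is theoretical and reports no experiments.

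## A Appendix

### A.1 Discussion about assumptions

Theorems 3.4 and 3.5 need Lipschitz gradients and do not cover general ReLU networks. Theorem 3.8 treats its ReLU network directly. The limits in $k$ and $d$ hold with all other parameters fixed, and we prove no rates for them. The independence condition is generic.

**Lemma A.1.** Suppose $\Phi$ is semialgebraic, $C^1$ in $\theta$, satisfies Assumption 3.1(a), and is positively homogeneous in $x$ of degree $L'>0$. For any labels, Assumption 3.1(b) holds for Lebesgue-almost every $(x_1,\dots,x_n)$.

*Proof.* Fix the inputs and replace each $x_i$ by $t_ix_i$, with $t_i>0$. Suppose (b) fails for the rescaled data, with active set $I$. Rescale the parameter so that the active margins equal $1$. Then $(t_i^{-L'})_{i\in I}$ is a critical value of the original map $(m_i)_{i\in I}$. The critical values of a $C^1$ semialgebraic map form a null set (Kurdyka et al., 2000), so the bad vectors $t$ form a null set. The set of bad datasets is semialgebraic, hence measurable. Apply Fubini's theorem in polar coordinates. ∎

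### A.2 Lemmas and proofs

We write $|\cdot|$ for the $\ell_1$ norm and $\Delta X=X_{k+1}-X_k$. Define

$$p_i=a_ie^{-m_i(\theta)},\qquad \mathcal L=\sum_is_ip_i,\qquad \beta=\frac{\mathcal L}{|p|},\qquad \rho=\|\theta\|^L,$$

$$h=|p|\,\|\theta\|^{2L-2},\qquad g=\sum_i s_i\frac{p_i}{|p|}\nabla m_i(u).$$

Let $g^\perp$ be the component of $g$ orthogonal to $u$, and similarly for $v$ below.

Fix $\gamma_0>0$ and let $\Omega=\{\gamma(u)\ge\gamma_0,\ \rho\ge\rho_0\}$, with $\rho_0$ large. Constants $c,C>0$ may change between lines and do not depend on $\rho_0$. On $\Omega$ we have $|p|\le h\le C\rho^2e^{-\gamma_0\rho}$, and

$$
c\le\|g\|^2\le C,\qquad \langle u,g\rangle=L\gamma(u)\beta+O(1/\rho). \tag{4}
$$

For the lower bound, note that as $\rho\to\infty$, every limit point of $(u,p/|p|)$ consists of a direction and a probability vector on its active set. Such pairs form a compact set, on which $g\ne0$ by Assumption 3.1(b). The second formula follows from Euler's identity, because $(p_i/|p|)\,(m_i(\theta)-\min_lm_l(\theta))$ is bounded.

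By homogeneity, $\Delta\theta=h\|\theta\|^{1-L}\hat g$, where $\hat g$ is bounded and has conditional mean $g+O(h)$. We write $\Delta X\doteq hA$ if the *error* $\Delta X-hA$ equals $h\xi+O(h^2)$ for a bounded martingale difference $\xi$. We call $hA$ the *drift*. Taylor's formula gives, on $\Omega$,

$$
\Delta m_i\doteq h\langle\nabla m_i(u),g\rangle,\qquad \Delta\rho\doteq Lh\langle u,g\rangle,\qquad \Delta u\doteq hg^\perp/\rho, \tag{5}
$$

$$
\Delta\beta\doteq h\big(-\|g\|^2+O(|\beta|)\big),\qquad \Delta\log|\mathcal L|\doteq-h\|g\|^2/\beta. \tag{6}
$$

Choose $\beta_0\in(0,1/4)$ so that $\beta$ has drift at most $-ch$ whenever $|\beta|\le2\beta_0$. Relations involving $\log|\mathcal L|$ are used, and their errors counted, only where $|\beta|\ge\beta_0$.

**Lemma A.2 (The errors are summable).** For any relation $\doteq$:

1. For a run started in $\Omega$, the partial sums of the errors up to its exit tend to zero uniformly, in probability, as $\rho_0\to\infty$.
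2. Almost surely on interpolation, the series of errors, taken from a late enough time, converges.

*Proof.* We have $\beta h=\mathcal L\|\theta\|^{2L-2}$. The conditional mean of $\Delta\mathcal L$ is $-h|p|(\|g\|^2+O(h))$. One step multiplies $\|\theta\|^{2L-2}$ by $1+O(h/\rho)$. Hence

$$\mathbb E[\Delta(\beta h)\mid\theta_k]=-h^2\big(\|g\|^2+O(h+1/\rho)\big)\le-ch^2 .$$

Summing up to the exit time gives $\mathbb E\sum h_k^2\le C\sup_\Omega h$, which tends to zero as $\rho_0\to\infty$. Part 1 follows from Doob's and Markov's inequalities. Part 2 follows from $L^2$ martingale convergence, applied to every rational $\gamma_0$ and every starting time. ∎

We use the following *barrier argument* several times. Suppose the steps of $X$, and its error sums over all intervals, are at most $\epsilon$ in size. Suppose its drift is nonpositive on $[x,x+2\epsilon]$. Then once $X\le x$, it stays at most $x+2\epsilon$. To see this, sum from the step after its last visit to $(-\infty,x]$. The same holds with signs reversed.

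**Lemma A.3 (Signed KKT limits).** Put $q_k=k\|\theta_k\|^{2L-2}p(\theta_k)$. The following holds almost surely on interpolation, for training or for unlearning. If $u_{k_l}\to u^*$, there is a unique $q^*\ge0$, supported on the active set of $u^*$, with

$$\frac{u^*}{L\gamma(u^*)}=\sum_is_iq_i^*\nabla m_i(u^*).$$

For every $A>1$, $(u_k,q_k)\to(u^*,q^*)$ uniformly over $k_l\le k\le k_l^A$.

*Proof.* **Step 1: eventually $\beta>\beta_0$.** Since $|\Delta\rho|\le Ch$ and $\rho\to\infty$, we have $\sum h_k=\infty$. Suppose $\beta\le\beta_0$ at a sufficiently late time. By (6) and the barrier argument, $\beta$ stays below $2\beta_0$, then reaches $-2\beta_0$, and then stays below $-\beta_0$. Now (6) gives $|\mathcal L|\to\infty$, contradicting $p\to0$.

**Step 2: the direction slows down.** Define a clock $\tau$ by $\Delta\tau=\beta h$, and put

$$\pi=p/\mathcal L,\qquad v=g/\beta,\qquad \psi=-\log\mathcal L=\rho\gamma(u)+O(1).$$

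The vector $\pi$ is bounded, and $\sum s_i\pi_i=1$. By (4), $\langle u,v\rangle=L\gamma(u)+O(1/\rho)$. Then (5) gives $\rho\asymp\tau$, and

$$
\Delta\frac{\psi}{\rho}\doteq\frac{\Delta\tau}{\rho}\Big(\|v\|^2-L\frac\psi\rho\langle u,v\rangle\Big)=\frac{\Delta\tau}{\rho}\big(\|v^\perp\|^2+O(1/\rho)\big). \tag{7}
$$

The ratio $\psi/\rho$ is bounded and $\sum\Delta\tau/\tau^2<\infty$. Therefore $\gamma(u_k)$ has a limit $\gamma_\infty>0$, and

$$
\sum_k\|v_k^\perp\|^2\,\Delta\tau_k/\tau_k<\infty. \tag{8}
$$

**Step 3: the weights converge.** Consider the windows $\tau_{k_l}/2\le\tau_k\le4A\tau_{k_l}$. By (5), (8) and Cauchy–Schwarz, $u_k\to u^*$ uniformly on them. So the coordinates of $\pi$ that are inactive at $u^*$ tend to zero there.

By (8), each window contains times $k'\le k_l$ and $k''$, with $\tau_{k''}\ge2A\tau_{k_l}$, along which $v^\perp\to0$. Put $G_i=\nabla m_i(u^*)$. Any limit point $\pi^*$ of $\pi$ along these times satisfies $\sum s_i\pi_i^*G_i=L\gamma_\infty u^*$, so it is unique by independence. Uniformly on the windows,

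$$v^\perp=\sum_is_i(\pi_i-\pi_i^*)G_i+o(1),\qquad\text{so}\qquad \|v^\perp\|\ge c|\pi-\pi^*|-o(1).$$

Let $V=\sum_{i:\pi_i^*>0}s_i\pi_i^*\log\pi_i$. Since $\log\pi_i=\log a_i-m_i+\psi$ and $\sum s_i\pi_i^*=1$, the errors of $V$ are summable. Its drift per unit of $\tau$ is

$$\|v\|^2-\Big\langle\sum_is_i\pi_i^*\nabla m_i(u),v\Big\rangle=\|v^\perp\|^2+o(1).$$

Suppose that, for infinitely many $l$, $|\pi-\pi^*|\ge2\epsilon$ somewhere in $[k',k'']$. Fix $\epsilon'<\epsilon$ and take the surrounding excursion from the $\epsilon'$-ball around $\pi^*$. For large $l$ the drift of $V$ is nonnegative outside this ball. Since $|\Delta\pi|\le C\Delta\tau$, the excursion spends $\tau$-time at least $c\epsilon$ at distance at least $\epsilon$ from $\pi^*$. Thus $V$ gains at least $c\epsilon^3-o(1)$. But $V=V(\pi^*)+O(\epsilon')$ at both ends, a contradiction for small $\epsilon'$. Hence $\pi\to\pi^*$ uniformly on $[k',k'']$.

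**Step 4: the clock.** Step 3 applies to every subsequence along which $u_k$ converges. So $v^\perp\to0$ and $\|v\|\to L\gamma_\infty$ along the whole run. The expansion in Lemma A.2 gives

$$\Delta\big(1/(\beta h)\big)=\|v\|^2+\xi_k+o(1),$$

with bounded martingale differences $\xi_k$. The martingale strong law yields $k\beta_kh_k\to(L\gamma_\infty)^{-2}$. Hence $\tau_k\sim(L\gamma_\infty)^{-2}\log k$, and $[k_l,k_l^A]\subset[k',k'']$ for large $l$. Since $q_k=k\beta_kh_k\pi_k$, the lemma holds with $q^*=\pi^*/(L\gamma_\infty)^2$. ∎

**Lemma A.4 (Escape).** Suppose all $b_i<1$, and put $X_k=(u_k,q_k,1/\rho_k)$. Let $X^*=(u^*,q^*,0)$, where $\gamma(u^*)>0$, the vector $q^*\ge0$ is supported on the active set, and $q_f^*>0$ for some $f\in F$. There are $\epsilon,c>0$ and $A>1$ such that, for all large $k$ and every $\theta_k$,

$$\mathbb P\big(\|X_j-X^*\|<\epsilon\text{ for all }k\le j\le k^A\ \big|\ \theta_k\big)\le1-c.$$

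*Proof.* We may assume $\|X_k-X^*\|<\epsilon$. Put $G_i=\nabla m_i(u^*)$ and $H=\sum_is_iq_i^*G_iG_i^\top$. By independence, some vector is orthogonal to every active gradient except $G_f$. So $H$ has a negative eigenvalue.

Let $\Pi$ project onto the negative eigenspace, whose eigenvalues are at most $-\nu<0$. Choose $i$ with $q_i^*>0$ and $\Pi G_i\ne0$, and put $A=2+2/\nu$.

Couple two runs $\theta,\theta'$ from $\theta_k$. At step $k$, sample $i$ is absent in the first and present in the second. All other sampling variables agree. Put

$$e_j=\|\theta_j\|^{L-1}(\theta_j'-\theta_j),\qquad \omega_j=\|\Pi e_j\|^2/\|e_j\|^2 .$$

The vector $e_{k+1}$ is parallel to $\nabla m_i(u_k)$ and has norm of order $1/k$. For small $\epsilon$, therefore, $\omega_{k+1}\ge2\omega_0$ for a constant $\omega_0\in(0,1/4)$.

Let $\epsilon\le\epsilon_1$ both be small. While $\|X_j-X^*\|<\epsilon$ and $\|e_j\|\le2\epsilon_1$, the two runs have margins differing by $\langle G_l,e_j\rangle+O(\epsilon\|e_j\|)$. Their margin gradients differ by $O(\epsilon\|\theta_j\|^{L-1}\|e_j\|)$. Subtracting the updates gives

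$$e_{j+1}=\Big(I-\frac1j\sum_ls_l\zeta_{j,l}\,q_l^*G_lG_l^\top\Big)e_j+O\big(\epsilon_1\|e_j\|/j\big).$$

The random sum has mean $H$. It follows that $\omega$ has drift at least $(2\nu\omega(1-\omega)-C\epsilon_1)/j$. While $\omega\ge\omega_0$, the quantity $\log\|\Pi e_j\|$ has drift at least $(\nu-C\epsilon_1)/j$. In both cases the errors are martingale differences of size $O(1/j)$ plus terms $O(1/j^2)$. Their partial sums from $k$ are uniformly $o(1)$ with probability $1-o(1)$.

Fix $\epsilon_1$ so that the first drift is nonnegative on $[\omega_0,2\omega_0]$ and the second is at least $\nu/(2j)$. Suppose the errors are small and both runs stay in the $\epsilon$-ball until $k^A$. Until $\|e_j\|$ reaches $\epsilon_1$, the barrier argument gives $\omega_j\ge\omega_0$, and so

$$\|\Pi e_j\|\ge ck^{-1}(j/k)^{\nu/2}.$$

At $j=k^A$ the right side tends to infinity. So there is $j\le k^A$ with $\epsilon_1\le\|e_j\|\le2\epsilon_1$ and $\omega_j\ge\omega_0$.

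The range of $\Pi$ lies in the span of the $G_l$ with $q_l^*>0$. For one such $l$ we therefore have $|\langle G_l,e_j\rangle|\ge c\epsilon_1$. But both runs are in the ball, so

$$\langle G_l,e_j\rangle=\log(q_{j,l}/q'_{j,l})+O(\epsilon)=O(\epsilon).$$

This is impossible when $\epsilon/\epsilon_1$ is small. Thus both runs stay with probability $o(1)$, and one of them leaves with probability at least $1/3$. Take $c=\min(b_i,1-b_i)/3$. ∎

We now study (2), restricted to the support vectors because the other coordinates vanish. In Lemma A.5 and Section A.5 we redefine

$$\tau=\log(1+t),\qquad q=(1+t)z,\qquad v=\sum_is_iq_iG_i.$$

With primes denoting $d/d\tau$,

$$
q_i'=q_i\big(1-\langle G_i,v\rangle\big). \tag{9}
$$

**Lemma A.5 (Blow-up).** There are $M,C$, independent of $\lambda$, such that $|q_F(\tau)|\ge M$ implies $\log(1+\mathcal T)\le\tau+C$. At a finite blow-up time, $|q_F|\to\infty$. Finally, $\mathcal T<\infty$ if and only if $F^*\neq\emptyset$.

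*Proof.* Independence gives $\|v\|^2\ge c|q|^2$. Hence

$$\langle s,q\rangle'=\langle s,q\rangle-\|v\|^2\le\langle s,q\rangle-c\langle s,q\rangle^2 .$$

Since $\langle s,q(0)\rangle\le|q^*|$, we get $\langle s,q\rangle\le C_0$ uniformly in $\lambda$. This proves the second claim.

For small $\kappa>0$, the function $Z=\kappa|z|-\langle s,z\rangle$ satisfies $\dot Z\ge(c-C\kappa)|z|^2\ge c'Z^2$. If $|q_F|\ge M:=(C_0+1)/\kappa$ at time $t$, then $Z\ge1/(1+t)$. So $\mathcal T\le t+(1+t)/c'$, which is the first claim.

If $F^*=\emptyset$, the solution is $z=q^*/(1+t)$. Otherwise let $V=\langle s,q\rangle-\sum_iq_i^*\log q_i$. By (9), $V'=-\|v-w^*\|^2$. This is at most $-c$, because the coefficient of $G_f$ in $v-w^*$ is at most $-q_f^*$. But $V$ is bounded below while $|q_F|\le M$. A global solution would therefore reach $|q_F|\ge M$, contradicting the first claim. ∎

### A.3 Proof of Theorem 3.4

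**First part.** Around each state $X^*$ covered by Lemma A.4, take the open ball of half the radius given there. Countably many of these half-balls cover all such states.

Fix one of them. Let $E_K$ be the event that every visit to the half-ball at a time $k\ge K$ is followed by a stay in the full ball until $k^A$. At each late visit, $E_K$ has conditional probability at most $1-c$. By Lévy's zero–one law, almost surely on $E_K$ there are only finitely many visits.

On the other hand, Lemma A.3 and compactness show that, almost surely on resistance,

$$\sup_{k\le j\le k^A}\|X_j-X_k\|\to0.$$

So some $E_K$ occurs, and the half-ball is visited only finitely often.

Thus every limit state has $q_F^*=0$. By Lemma A.3, each limit direction is a nonnegative combination of active retain gradients. It is therefore a KKT direction for both $R$ and $[n]$.

**Second part.** Take a closed spherical cap around $u^*$ on which $\gamma\ge\gamma_0>0$, no forget sample is active, and $u^*$ is the only maximizer. Stop the run when it leaves the cap or when $\rho<\rho(\theta_0)/2$.

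Before then $\beta\ge1/2$, provided $\rho(\theta_0)$ is large. By Lemma A.2, with probability tending to one the error sums are $o(1)$. With the clock $\Delta\tau=\beta h$, equations (4) and (5) give $\rho\ge\rho(\theta_0)+c\tau-1$. Then (7) gives

$$\gamma(u_k)\ge\gamma(u^*)-o(1)-C\sum\Delta\tau/\rho^2=\gamma(u^*)-o(1).$$

The steps are $o(1)$, so the run is never stopped. If $\tau$ stayed bounded, then $\rho$ would be bounded and $h$ bounded below, a contradiction. Hence $\rho\to\infty$ and the run resists. ∎

### A.4 Proof of Theorem 3.5

Lemma A.3, applied to training, gives the KKT property. Lemma A.5 gives the finiteness criterion. It remains to prove the limit.

Index the unlearning steps by $j$, and put

$$\epsilon_k=\frac{a_R}{a_0k},\qquad z^{(j)}=\epsilon_k^{-1}\|\theta_j\|^{2L-2}p(\theta_j).$$

Then $h_j=\epsilon_k|z^{(j)}|$, and Lemma A.3 gives $z^{(0)}\to z(0)$.

**Lower bound.** Fix $t<\mathcal T$, and stop if $|z^{(j)}|$ exceeds $1+\sup_{[0,t]}|z|$. For $j\le t/\epsilon_k$ we have $\sum h_j=O(1)$. So the margins move by $O(1)$, and $u_j\to u^*$ uniformly. Therefore

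$$\Delta z_i^{(j)}=-\epsilon_kz_i^{(j)}\Big(\sum_ls_l\zeta_{j,l}\langle G_i,G_l\rangle z_l^{(j)}+o(1)\Big).$$

This is an Euler scheme for (2), with martingale noise of total variance $O(\epsilon_k)$. Doob's and Gronwall's inequalities give $z^{(j)}-z(j\epsilon_k)\to0$ uniformly, in probability. Since $\bar m\to\infty$, we have $\epsilon_kT_\delta>t$ with probability tending to one.

**Upper bound.** Suppose $\mathcal T<\infty$. Take $\Omega$ with $\gamma_0=(1-\delta)\gamma(u^*)/2$ and $\rho_0=\sqrt{\bar m}$.

Along (2), $\langle s,z\rangle$ decreases and $|z|\to\infty$. So $\beta(t)=\langle s,z\rangle/|z|$ has $\limsup\beta(t)\le0$. Also $\int_0^{\mathcal T}|z|\,dt=\infty$, since $\frac{d}{dt}\log|z|\le C|z|$. As in (6), $\dot\beta\le-c|z|$ whenever $|\beta|\le2\beta_0$. Hence $\beta(t)\le-2\beta_0$ for all $t$ close to $\mathcal T$.

Fix such a $t$ and put $j_0=\lfloor t/\epsilon_k\rfloor$. Apply Lemma A.2 from $j_0$. With probability tending to one, the following hold until the run leaves $\Omega$, where $\sigma_j=\sum_{j_0\le l<j}h_l$:

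- $\beta_j\le-\beta_0$, by the barrier argument;
- $\rho_j\le\rho_{j_0}+1$, because its drift is negative by (4);
- $|p(\theta_j)|\ge c|p(\theta_{j_0})|e^{c\sigma_j}$, by (6).

Since $\beta_j<0$, the forget set carries more than half of $|p|$. Before $T_\delta$, every margin is therefore at least $(1-\delta)\bar m-C$. Together with the bound on $\rho_j$, this gives

$$\rho_j\asymp\bar m,\qquad \gamma(u_j)\ge(1-\delta)\gamma(u^*)-o(1).$$

So the run cannot leave $\Omega$ before $T_\delta$, and $h_j\ge ch_{j_0}e^{c\sigma_j}$. Consequently

$$T_\delta-j_0\le\frac C{h_{j_0}}\sum_{j_0\le j<T_\delta}h_je^{-c\sigma_j}\le\frac{C'}{h_{j_0}}.$$

Thus $\epsilon_kT_\delta\le t+C'/|z(t)|+o(1)$, where $C'$ does not depend on $t$. Let $t\uparrow\mathcal T$. ∎

The growth of $|p|$ also shows that $\sigma_{T_\delta}\le C\delta\bar m+O(1)$, with $C$ uniform over $\delta\le1/2$. For $L=1$ this gives, with probability tending to one,

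$$
\max_{j\le T_\delta}\|\theta_j-\theta_0\|\le C\delta\bar m+O(1). \tag{10}
$$

### A.5 Proof of Theorem 3.6

**First part.** Put $\varepsilon_i=1-\langle G_i,\bar w\rangle$. Optimality of $\bar w$ gives $\bar q_r\ge0$, $\varepsilon_r\le0$ and $\bar q_r\varepsilon_r=0$ on $R^*$. Let $V=\langle s,q\rangle-\sum_r\bar q_r\log q_r$. By (9),

$$V'=-\|v-\bar w\|^2+\sum_rq_r\varepsilon_r-\sum_fq_f\varepsilon_f .$$

Let $\tau_M$ be the first time that $|q_F|=M$. Before $\tau_M$, the function $V$ is bounded below uniformly in $\lambda$. Hence

$$E(\tau):=\int_0^\tau\|v-\bar w\|^2\le C_1+\int_0^\tau\sum_{f:\,\varepsilon_f<0}|\varepsilon_f|\,q_f .$$

As long as $E\le C_1+1$, equation (9) and Cauchy–Schwarz give

$$
\log q_f(\tau)=\log(\lambda q_f^*)+\varepsilon_f\tau+O(\sqrt\tau). \tag{11}
$$

The last integral is then $O(\lambda)$. By continuity, for small $\lambda$, (11) holds on all of $[0,\tau_M]$. Evaluating it at $\tau_M$ yields

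$$\mathrm{mem}\cdot\tau_M=\log(1/\lambda)+O(1+\sqrt{\tau_M}).$$

Lemma A.5 gives $\log(1+\mathcal T)=\tau_M+O(1)$, which proves the claim.

**Second part.** Write $\varepsilon=\mathrm{mem}$. Decompose $G_f=\sum_rc_rG_r+G^\perp$, where $G^\perp$ is orthogonal to all $G_r$ with $r\in R^*$. Since $\chi<1$, every $\bar q_r$ is positive. All the constraints on $\bar w$ are thus tight, so $\bar w$ is the projection of $w^*$ onto the span of the $G_r$. It follows that

$$\bar q_r-q_r^*=q_f^*c_r,\qquad \varepsilon=q_f^*\|G^\perp\|^2=1-\sum_rc_r .$$

Define

$$y=\frac{q_f}{q_f^*},\quad x_r=\log\frac{q_r}{q_r^*},\quad b=\sum_rc_rx_r,\quad X=ye^{-b},\quad A=\sum_r\frac{q_r^*}{q_f^*}(e^{x_r}-1-x_r).$$

Initially $y=X=\lambda$ and $A=b=0$. The projection of $v-w^*$ onto the span of the $G_r$ is

$$e=\sum_r\big(q_r-q_r^*-q_f^*(1+y)c_r\big)G_r,$$

and (9) reads $x_r'=-\langle G_r,e\rangle$. Direct substitution gives

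$$
(\log X)'=\varepsilon(1+y),\qquad A'=(1+y)b'-\|e\|^2/q_f^*\le(1+y)b'. \tag{12}
$$

*Upper bound.* Let $\varphi(y)=y+\log y$. Substitute $b'=y'/y-\varepsilon(1+y)$ in (12), integrate, and use $A\ge0$. This gives

$$\varphi(y)\ge\varphi(\lambda)+\varepsilon\int_0^\tau(1+y)^2=:\varphi(Y).$$

Then $Y\le y$ and $Y(0)=\lambda$, so $Y'\ge\varepsilon Y(1+Y)$. Equivalently, $(\log(1+1/Y))'\le-\varepsilon$. This logarithm is positive while the solution exists. Hence $\varepsilon\log(1+\mathcal T)\le\log(1+1/\lambda)$.

*Lower bound.* If $\chi=0$, then $b\equiv0$ and (12) gives equality. Otherwise put $X_1=1/(8\chi)-1$, and note that

$$\log(1+1/X_1)=-\log(1-8\chi)\le12\chi.$$

The claim is trivial if $\lambda\ge X_1$, so assume $\lambda<X_1$.

Let $\bar b(\tau)=\sup_{[0,\tau]}|b|$. The function $X$ is increasing. While $\bar b\le1$, integrating (12) by parts gives

$$A\le b+X(e^b-1)-\int_0^\tau(e^b-1)\,dX\le\bar b\,(1+4X).$$

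For $|t|\le1$ and all $x$,

$$tx-(e^x-1-x)\le(1+t)\log(1+t)-t\le t^2.$$

Apply this with $t=\pm q_f^*c_r/(\chi q_r^*)$ and $x=x_r$, multiply by $q_r^*/q_f^*$, and sum over $r$. The result is $|b|\le\chi(A+1)$.

While $X\le X_1$ we have $\chi(1+4X)\le1/2$, so $\bar b\le\chi+\bar b/2$. By continuity, $\bar b\le2\chi$ throughout this period. In particular $y$ is bounded there, so by Lemma A.5, $X$ reaches $X_1$ before blow-up.

Until then, (12) gives $X'\le\varepsilon X(1+e^{2\chi}X)$. That is, $(\log(e^{2\chi}+1/X))'\ge-\varepsilon$. Therefore

$$\varepsilon\log(1+\mathcal T)\ge\log\frac{e^{2\chi}+1/\lambda}{e^{2\chi}+1/X_1}\ge\log(1+1/\lambda)-14\chi .$$

∎

### A.6 Proof of Theorem 3.8

**Step 1: the limit $d\to\infty$.** The initial law and the updates of the preactivations depend on the data only through the Gram matrix of $(\mu,\xi_1,\dots,\xi_n)$. This matrix converges to $\mathrm{diag}(S,1,\dots,1)$. Call the model with exactly this Gram matrix, with filters restricted to the span of the data, the *orthogonal model*.

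In the orthogonal model, almost surely no preactivation is ever zero. Indeed, for a fixed batch and activation pattern, the update is the restriction of an analytic map whose Jacobian tends to the identity along almost every ray. Its determinant therefore vanishes only on a null set. So the law of the weights stays absolutely continuous.

Any fixed number of steps is thus almost surely continuous in the Gram matrix and the initial preactivations. Under a coupling in which these converge, on any fixed horizon and for large $d$, $T_\delta$ lies between $T_{\delta/2}$ and $T_{2\delta}$ of the orthogonal model. It suffices to treat that model.

**Step 2: the activations freeze.** During training, $\langle w_{y,l},y\mu\rangle$ is nondecreasing. It is driven by class $y$ when positive and by class $-y$ when negative. The preactivation $\langle w_{y,l},\xi_i\rangle$ is driven only by sample $i$, and only when positive. It increases if $y=y_i$ and decreases otherwise. Hence $m_i=\Gamma_{y_i}+\Xi_i$, where the signal part $\Gamma_{y_i}$ and the noise part $\Xi_i$ are nondecreasing.

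Let $\Sigma_i=\sum_k\zeta_{k,i}/(1+e^{m_i(\theta_k)})$. By the conditional Borel–Cantelli lemma, almost surely $\Sigma_i$ is finite exactly when the same sum without $\zeta_{k,i}$ is finite.

Suppose $\Sigma_i<\infty$. Then $\Xi_i$ is bounded, so $m_l\ge m_i-C$ for every sample $l$ of the same class. All their sums $\Sigma_l$ are then finite, so $\Gamma_{y_i}$ is bounded. This makes $m_i$ bounded, contradicting $\Sigma_i<\infty$.

So every $\Sigma_i$ is infinite. After finitely many steps the activation pattern is therefore fixed, as follows. All filters of class $y_i$ are active on $y_i\mu$, the original $\phi_iJ$ of them are active on $\xi_i$, and no other filter is active on sample $i$.

From then on, the run is that of a linear model. Its Gram matrix is block diagonal by class, with blocks

$$K=J^{-1}\big(S\mathbf 1\mathbf 1^\top+\mathrm{diag}(\phi_i)\big)\succ0.$$

Almost sure statements about this linear model apply, since they hold simultaneously for all deterministic starting times.

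**Step 3: Theorem 3.5 applies.** Within a class, $\Gamma_y$ grows in proportion to the total update weight of the class, and this weight bounds the growth of the filters. Each class's run therefore interpolates.

The vector $q_i^*=J/(\phi_i(1+SN))$ is positive and solves $Kq^*=\mathbf 1$. So it gives the unique KKT direction. Lemma A.3 yields $ka_0e^{-m_i}\to q_i^*$ in each class. Thus $m_i\sim\log k$ for all $i$, and the joint run interpolates too.

At checkpoint $k$, every active preactivation is at least $c\log k$. The inactive noise preactivations do not move. By (10), for small $\delta$ and with probability tending to one, the pattern remains fixed until $T_\delta$. Theorem 3.5 thus applies to the ReLU network.

**Step 4: solving (2).** The classes decouple, and a class with no forget sample has a global solution. In a class that meets $F$, the solution is $z_r=q_r^*P$ and $z_f=q_f^*Q$. Here $P(0)=1$, $Q(0)=\lambda$, and

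$$\frac{\dot P}{P}=-\frac{S(N_rP-N_fQ)+P}{1+SN},\qquad \frac{\dot Q}{Q}=-\frac{S(N_rP-N_fQ)-Q}{1+SN}.$$

The ratio $x=Q/(P+Q)$ satisfies $(1+SN)\dot x=xP=(1-x)Q$. Substituting in the equation for $P$ and integrating gives

$$P=\Big(\frac{x_0}{x}\Big)^{1+SN_r}\Big(\frac{1-x_0}{1-x}\Big)^{SN_f}.$$

Blow-up occurs as $x\uparrow1$. Integrating $dt=(1+SN)\,dx/(xP)$ gives (3).

**Step 5: dependence on $S$.** Substituting $1-x=(1-x_0)e^{-t/(1+SN)}$ gives

$$\mathcal T_y=\frac1\lambda\int_0^\infty\exp\Big(-t+SN_r\,\Lambda\Big(\frac t{1+SN}\Big)\Big)dt,\qquad \Lambda(t)=\log\frac{e^t-1+x_0}{x_0}.$$

The function $\Lambda$ is increasing and concave with $\Lambda(0)=0$, so $\Lambda(t)/t$ is positive and nonincreasing. The ratio $SN_r/(1+SN)$ is strictly increasing in $S$. Hence the integrand is strictly increasing in $S$, with limit $\exp(-t+tN_r/(Nx_0))$.

The condition $\lambda>N_r/N_f$ is equivalent to $x_0>N_r/N$. In that case monotone convergence gives the limit $N/(\lambda N_f-N_r)$.

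If $x_0<N_r/N$, the integrand of (3) has a nondegenerate interior maximum at $x=N_r/N$, with value $\exp\big(SN\,\mathrm{KL}(N_r/N\,\|\,x_0)\big)$. Laplace's method gives the stated asymptotics. ∎
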